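# A sharp transit-share threshold for global stability of logit day-to-day dynamics in corridors with boarding queues

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transit assignment model of Akamatsu, Satsukawa and Oyama (2023), each run is boarded at each station through $L$ links served first-in-first-out, whose costs diverge at vehicle capacity. For $L\ge2$ these costs are not monotone, and the global stability asserted for the model's day-to-day flow dynamic can fail. This study asks what share of the demand can compete for boarding priority before stability is lost. The setting is a corridor without transfers, with logit choice, constant costs on all other links, and a constant-cost outside option. Let $\sigma_n=1/(1+\cos^n(\pi/n))$. If at an equilibrium no origin-destination pair has a transit share above $\sigma_{L+1}$, that equilibrium is unique and globally asymptotically stable, whatever the boarding costs and the logit parameter. For $L\ge3$, the largest share that guarantees linear stability is exactly $\sigma_L=8/9,\,4/5,\dots$; for $L\le2$, every equilibrium is linearly stable. Both bounds decrease to one half, which is therefore the exact threshold for global stability when $L$ is unrestricted. For one origin-destination pair, one half is also the threshold for almost every pattern of congestion across runs, in a limit of heavy congestion and finely divided queues.

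## 1. Introduction

Where trains fill up, passengers come to the platform early to secure a place. Those who move forward in the queue displace those behind them, and some of the displaced passengers come earlier on the next day. Whether this process settles determines whether an equilibrium assignment describes the loads that will be observed.

Akamatsu et al. (2023) built this competition into a time-space network through boarding-queue links. They stated that the equilibrium is globally stable under a day-to-day flow dynamic. Their proof infers monotonicity of the costs from a triangular Jacobian with positive diagonal, and this inference is invalid (Section 3.2). Three questions then arise:

(1) whether the conclusion nevertheless holds,

(2) if not, whether some observable quantity guarantees it regardless of the cost functions, and

(3) what the best bound on that quantity is.

We answer these questions for corridors without transfers, under logit choice, with constant non-boarding costs and an outside option. The conclusion fails already for one train at one station. The quantity that guarantees stability is the share $P$ of passengers who join the queues. A queue acts as a feedback loop with $L$ stages, and the loop gain is $P/(1-P)$ because only displaced passengers who rejoin a queue feed the loop. The best bound valid for every $L$ is $P\le1/2$.

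Section 2 discusses earlier work. Sections 3 and 4 define the model and the dynamic. Section 5 proves global stability, Section 6 shows that the bound is sharp, and Section 7 concludes. Two proofs are given in the appendices.

## 2. Related Literature

### 2.1. Transit assignment with boarding priority

Nguyen et al. (2001) represented priority by the capacity left after all passengers ahead have boarded. Harks et al. (2024) proved existence of equilibria with hard capacities and outside options. Feng et al. (2026) proved existence for the model of Nguyen et al. and showed that equilibria can be multiple. These studies concern the existence and computation of deterministic equilibria. We use the stochastic model and the flow dynamic of Akamatsu et al. (2023), which is the closest work.

### 2.2. Stability of day-to-day dynamics

The logit dynamic is globally stable for monotone costs (Hofbauer and Sandholm, 2009; Sandholm, 2010). Cianfanelli and Como (2023) proved global stability for large noise and for a class of separable games. Wang (2026) gave a sharp norm condition for affine costs. These conditions do not cover boarding costs, which are non-monotone and non-separable and have unbounded slopes.

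Departure time choice at a road bottleneck is unstable under many dynamics (Iryo, 2019; Bar-Gera et al., 2026). Lamotte and Geroliminis (2021) connected this behavior with the failure of monotonicity. Instability caused by queueing is thus a known phenomenon. To our knowledge, a threshold on demand shares that holds for all cost functions has not been given.

The constant $\cos^n(\pi/n)$ comes from the secant criterion for cyclic feedback loops (Tyson and Othmer, 1978). Arcak and Sontag (2006) showed that this criterion yields diagonal Lyapunov functions, and Lemma 5.1 uses their geometric scaling. A transit corridor is not a single cycle: displaced flow re-enters at every link, queues are coupled through shared demand, and the logit denominator multiplies the whole response. Section 5 deals with these three features.

### 2.3. Contributions of the study

For the corridor model of Section 3, the contributions are as follows.

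- **Global stability without monotonicity.** Transit shares of at most $\sigma_{L+1}$ imply global stability for any numbers of stations, runs and origin-destination (OD) pairs (Theorem 5.2).
- **Sharpness.** For $L\ge3$, the exact threshold for linear stability is $\sigma_L$. Above it, instability occurs for every admissible boarding cost and every logit parameter, with suitable demand and waiting costs (Theorem 6.1). For one OD pair and shares above one half, instability is generic in a heavy-congestion limit (Theorem 6.2).

| $L$ | 1 | 2 | 3 | 4 | 6 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Global stability guaranteed up to | 1 | 8/9 | 4/5 | 0.742… | 0.674… | 1/2 |
| Exact threshold for linear stability | 1 | 1 | 8/9 | 4/5 | 64/91 | 1/2 |

## 3. Problem settings

### 3.1. Corridor network with boarding queues

Stations are numbered $1,\dots,S$. A *queue* $g$ is a station-run pair, and $\mu_g$ is the capacity of its run. The queue consists of $L$ boarding links. They are served in the order $l=1,\dots,L$, after the passengers already on board. An OD pair $w$ specifies two stations and a desired arrival time, and has demand $q_w>0$.

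**Assumption 3.1 (Corridor).**

(a) Every run visits its stations in increasing order.

(b) There are no transfers. A passenger of $w$ takes either an outside option or one link of one queue in a nonempty set $\mathcal G_w$. These queues are at the origin of $w$, and their runs call later at its destination.

(c) All costs other than boarding costs are constant.

Express services, overtaking and branches are allowed. The outside option may represent driving or a service that is never congested. Queues belonging to no $\mathcal G_w$ are deleted.

Let $z_{wgl}$ be the flow of $w$ on link $l$ of queue $g$, and put

$$z_{gl}=\sum_w z_{wgl},\qquad y_{gl}=\sum_{k\le l}z_{gk},\qquad x_{gl}=u_g+y_{gl}.$$

The *through load* $u_g$ is the flow that boarded the same run earlier and alights later. It is a linear function of the flows originating at earlier stations.

### 3.2. Boarding costs

The outside option of $w$ costs $e_{w0}$, and link $(g,l)$ costs $b_{gl}+f_{gl}(x_{gl})+e_{wg}$. The constant $b_{gl}$ is the waiting cost. The constant $e_{wg}$ collects the fare, riding time and schedule delay.

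**Assumption 3.2.** Each $f_{gl}:[0,\mu_g)\to[0,\infty)$ is continuously differentiable, with $f'_{gl}>0$ and $f_{gl}(x)\to\infty$ as $x\to\mu_g$. We set $f_{gl}(x)=\infty$ for $x\ge\mu_g$.

On the first two links of a queue, the Jacobian of the costs has the quadratic form

$$f_1'(x_1)\,v_1^2+f_2'(x_2)\,(v_1v_2+v_2^2).$$

This form is indefinite when $f_2'(x_2)>4f_1'(x_1)$, which occurs at feasible loads because $f_2'$ is unbounded. Lemma 3.1 of Akamatsu et al. (2023), which asserts monotonicity, is therefore false for $L\ge2$.

## 4. Logit equilibrium assignment

Let $\theta>0$ be the logit parameter and put $h_{gl}=e^{-\theta f_{gl}}$. This function is continuous and vanishes from $\mu_g$ onward. The logit loading is

$$F_{wgl}(\mathbf z)=q_w\,\frac{e^{-\theta(b_{gl}+e_{wg})}h_{gl}(x_{gl})}{e^{-\theta e_{w0}}+\sum_{g'\in\mathcal G_w}\sum_k e^{-\theta(b_{g'k}+e_{wg'})}h_{g'k}(x_{g'k})}.$$

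It maps the compact convex set $Z=\{\mathbf z\ge0:\sum_{g,l}z_{wgl}\le q_w\ \forall w\}$ continuously into itself.

**Definition 4.1.** The *day-to-day dynamic* on $Z$ is

$$\dot{\mathbf z}=\mathbf F(\mathbf z)-\mathbf z.\tag{4.1}$$

An *equilibrium* is a fixed point $\mathbf z^*$ of $\mathbf F$. The *transit share* of $w$ at this equilibrium is $P_w=\sum_{g,l}z^*_{wgl}/q_w$, which is less than one.

Destination-specific link flows are linear in $\mathbf z$. They follow the "NGEV Dynamic-D" of Akamatsu et al. (2023) with all scale parameters equal to $\theta$. Away from equilibrium we allow loads above capacity, and the affected links then attract nobody. Our global statements hold for every solution of (4.1) in $Z$.

**Lemma 4.1.** An equilibrium exists. At every equilibrium, all loads are below capacity and all available links carry positive flow. With one OD pair, the equilibrium is unique.

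*Proof.* Brouwer's theorem gives existence. Suppose some load on a run reaches capacity, and take the first such link along the run. Its flow is zero, so its load is at most the load of the preceding link, or zero if there is none. This is a contradiction. All costs are therefore finite and all flows positive.

With one OD pair and outside flow $z_0$, equilibrium requires

$$x_{gl}-x_{g,l-1}=z_0\,e^{-\theta(b_{gl}+e_g-e_0)}h_{gl}(x_{gl}),\qquad x_{g0}=0.\tag{4.2}$$

By induction on $l$, each $x_{gl}$ is a continuous increasing function of $z_0e^{-\theta(e_g-e_0)}$, with range $(0,\mu_g)$. Hence $z_0+\sum_g x_{gL}=q$ has only one root. ∎

Given an equilibrium, write $N_{wg}=\sum_l z^*_{wgl}$, $N_g=\sum_wN_{wg}$ and $\pi_{wg}=N_{wg}/N_g$. The form of $\mathbf F$ shows that the mix of OD pairs is the same on all links of a queue:

$$z^*_{wgl}=\pi_{wg}\,z^*_{gl}.\tag{4.3}$$

## 5. Global stability of equilibrium

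For $n\ge2$, put $c_n=\cos^n(\pi/n)$ and $\sigma_n=1/(1+c_n)$. Since $\ln\cos$ is strictly concave and vanishes at zero, $c_n$ increases from $0$ to $1$. Thus $\sigma_n$ decreases from $1$ to $1/2$.

### 5.1. Two lemmas on a single queue

For weights $m_l>0$ and $\boldsymbol\xi=(\xi_0,\dots,\xi_L)$, define

$$Q(\boldsymbol\xi)=\sum_{l=1}^L m_l(\xi_{l-1}-\xi_l)\,\xi_l .$$

**Lemma 5.1.**

(a) There are weights such that $Q(\boldsymbol\xi)\le\xi_0\xi_L+c_{L+1}\xi_0^2$ for all $\boldsymbol\xi$.

(b) If $L\ge2$, $k>0$ and $k\ge c_L$, there are weights such that $Q(\boldsymbol\xi)\le0$ whenever $\xi_L=-k\xi_0$.

*Proof.* If $n\ge2$ and $p_n=-p_0$, then

$$\sum_{l=1}^n p_{l-1}p_l\le\cos(\pi/n)\sum_{l=1}^n p_l^2.\tag{5.1}$$

Indeed, the cyclic shift with one sign change is orthogonal, and its eigenvalues are the $n$-th roots of $-1$.

For $\rho>0$, take $m_l=\rho^{L+1-2l}$ and $\xi_l=\rho^lp_l$. Then

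$$Q=\rho^L\sum_{l=1}^L(p_{l-1}p_l-\rho p_l^2).$$

For (b), choose $\rho=k^{1/L}\ge\cos(\pi/L)$. Then $p_L=-p_0$, and (5.1) applies with $n=L$.

For (a) with $L\ge2$, choose $\rho=\cos(\pi/(L+1))$ and set $p_{L+1}=-p_0$. Then

$$-\xi_0\xi_L-c_{L+1}\xi_0^2=\rho^L(p_Lp_{L+1}-\rho p_{L+1}^2),$$

and (5.1) applies with $n=L+1$. For $L=1$, take $m_1=1$. ∎

In a cyclic loop, feedback enters only at the first stage. The next lemma shows that a queue, where it enters at every link, is an average of such loops.

**Lemma 5.2.** Let $z_l>0$, $y_l=\sum_{k\le l}z_k$, and let $\eta_l$ and $\xi_0$ be real. For $l\ge1$, put $\bar\eta_l=\sum_{k\le l}z_k\eta_k/y_l$ and $\xi_l=\xi_0-\bar\eta_l$. Then

$$\sum_{l=1}^L m_lz_l\eta_l\xi_l=\sum_{j=1}^L z_j\,Q(\xi_0,\dots,\xi_0,\xi_j,\dots,\xi_L).$$

*Proof.* With $y_0=0$, the definition of $\bar\eta_l$ gives $z_l\eta_l=z_l(\xi_0-\xi_l)+y_{l-1}(\xi_{l-1}-\xi_l)$. Multiply by $m_l\xi_l$, substitute $y_{l-1}=\sum_{j<l}z_j$, and sum over $l$. The coefficient of $z_j$ is

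$$m_j(\xi_0-\xi_j)\xi_j+\sum_{l>j}m_l(\xi_{l-1}-\xi_l)\xi_l ,$$

which is the stated value of $Q$. ∎

All vectors on the right-hand side have the same first entry $\xi_0$ and last entry $\xi_L$. Lemma 5.1 therefore bounds them all by the same quantity.

### 5.2. Lyapunov function for a station

Fix an equilibrium that satisfies one of the following conditions.

**Condition A.** $P_w\le\sigma_{L+1}$ for every $w$.

**Condition B.** $L\ge2$, each station is the origin of at most one OD pair, each OD pair has a single queue, and $P_w\le\sigma_L$ for every $w$.

Under Condition A, use the weights of Lemma 5.1(a). Under Condition B, use at the origin of $w$ the weights of Lemma 5.1(b) with $k=(1-P_w)/P_w\ge c_L$. For the queues at station $s$, define

$$\eta_{gl}(y)=1-\frac{h_{gl}(u_g^*+y)}{h_{gl}(x^*_{gl})},\qquad 
V_s(\mathbf y)=\sum_{g,l}m_l\,\frac{z^*_{gl}}{y^*_{gl}}\int_{y^*_{gl}}^{y_{gl}}\eta_{gl}(y)\,\mathrm dy .$$

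The function $\eta_{gl}$ is continuous and nondecreasing, and has the sign of $y-y^*_{gl}$. Hence $V_s$ is continuously differentiable, nonnegative, and zero only at $\mathbf y^*$.

**Theorem 5.1 (Lyapunov function).** Suppose that Assumptions 3.1 and 3.2 and Condition A or B hold. If the through loads at station $s$ equal their equilibrium values, then $\dot V_s\le-V_s$ along (4.1).

*Proof.* Write $\eta_{gl}$ for $\eta_{gl}(y_{gl})$, and let $\bar\eta_{gl}$ be the averages of Lemma 5.2 formed with the flows $z^*_{gl}$. Dividing the logit formula by its equilibrium value and using (4.3) gives

$$F_{wgl}=\alpha_w z^*_{wgl}(1-\eta_{gl}),\qquad 
\frac1{\alpha_w}=1-\frac1{q_w}\sum_gN_{wg}\bar\eta_{gL}\ \ge\ 1-P_w>0.\tag{5.2}$$

Put $\alpha_g=\sum_w\pi_{wg}\alpha_w$, $\xi_{g0}=1-1/\alpha_g$ and $\xi_{gl}=\xi_{g0}-\bar\eta_{gl}$. Summing (4.1) over $w$ and over the first $l$ links yields

$$\dot y_{gl}=\alpha_gy^*_{gl}(1-\bar\eta_{gl})-y_{gl}=\alpha_gy^*_{gl}\,\xi_{gl}-(y_{gl}-y^*_{gl}).$$

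Since $\eta_{gl}$ is nondecreasing, $\eta_{gl}\cdot(y_{gl}-y^*_{gl})$ is at least the corresponding integral in $V_s$. Therefore

$$\dot V_s+V_s\le\sum_g\alpha_g\sum_lm_lz^*_{gl}\,\eta_{gl}\,\xi_{gl}.\tag{5.3}$$

Under Condition B, (5.2) gives $\xi_{g0}=P_w\bar\eta_{gL}$, so $\xi_{gL}=-k\xi_{g0}$. Lemmas 5.2 and 5.1(b) show that the right-hand side of (5.3) is nonpositive.

Under Condition A, put $c=c_{L+1}$ and $\chi(\alpha)=(\alpha-1)^2/\alpha$. By Lemmas 5.2 and 5.1(a), the right-hand side of (5.3) is at most

$$\sum_g\alpha_gN_g(\xi_{g0}\xi_{gL}+c\,\xi_{g0}^2)=\sum_gN_g\big[(1+c)\chi(\alpha_g)-(\alpha_g-1)\bar\eta_{gL}\big].$$

The bracket is convex in $\alpha_g$, which is an average of the $\alpha_w$. Jensen's inequality and then (5.2) give

$$\begin{aligned}\dot V_s+V_s&\le\sum_w\sum_gN_{wg}\big[(1+c)\chi(\alpha_w)-(\alpha_w-1)\bar\eta_{gL}\big]\\&=\sum_wq_w\big[(1+c)P_w-1\big]\chi(\alpha_w)\ \le\ 0.\qquad∎\end{aligned}$$

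### 5.3. Uniqueness and global stability

**Theorem 5.2.** Suppose that Assumptions 3.1 and 3.2 hold and that an equilibrium satisfies Condition A or B. Then it is the only equilibrium, and it is globally asymptotically stable under (4.1). In particular, this holds for every $L$ if all transit shares are at most $1/2$.

*Proof.* Say that a quantity *settles* if it converges to its equilibrium value along every solution, and stays uniformly close to that value when $\mathbf z(0)$ is close to $\mathbf z^*$. We show by induction on $s$ that the flows originating at station $s$ settle.

By the induction hypothesis, the through loads $\mathbf u$ at $s$ settle; at the first station they are zero. At station $s$, $\dot{\mathbf y}$ is a continuous function of $(\mathbf y,\mathbf u)$ on a compact set. Theorem 5.1 and uniform continuity give

$$\dot V_s\le-V_s+\varpi(|\mathbf u-\mathbf u^*|),$$

where $\varpi$ is bounded and $\varpi(\delta)\to0$ as $\delta\to0$. Integrating this inequality shows that $V_s$ settles, and hence so does $\mathbf y$. The formula

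$$\mathbf z(t)=e^{-t}\mathbf z(0)+\int_0^te^{-(t-t')}\mathbf F(\mathbf z(t'))\,\mathrm dt'$$

then shows that the flows originating at $s$ settle. Finally, a second equilibrium would be a solution that does not converge to $\mathbf z^*$. ∎

Congestion only lowers transit shares. The share bounds can thus be certified without computing the equilibrium, by checking them for the logit loading at empty vehicles.

## 6. Sharpness of the threshold

An equilibrium is *linearly stable* if all eigenvalues of the Jacobian of (4.1) have negative real part. It is *linearly unstable* if some eigenvalue has positive real part.

### 6.1. Characteristic equation

The Jacobian $\nabla\mathbf F(\mathbf z^*)$ is block triangular, with one diagonal block for each origin station. If $\lambda$ is an eigenvalue of a block, then $\lambda-1$ is an eigenvalue of the dynamic. Define

$$\kappa_{gl}=\theta z^*_{gl}f'_{gl}(x^*_{gl})>0,\qquad 
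\phi_g(\omega)=\frac1{N_g}\sum_{l=1}^Lz^*_{gl}\prod_{k=l}^L\frac1{1+\kappa_{gk}\,\omega}.$$

**Lemma 6.1.** Let $\lambda$ differ from $0$ and from every $-\kappa_{gl}$, and put $\omega=1/\lambda$. Then $\lambda$ is an eigenvalue of the block of a station if and only if there is a nonzero vector $(a_w)$, indexed by the OD pairs originating there, such that

$$q_wa_w=\sum_gN_{wg}\,(1-\phi_g(\omega))\,a_g,\qquad a_g=\sum_w\pi_{wg}a_w.\tag{6.1}$$

For one OD pair with outside flow $z_0^*$, this condition is

$$z_0^*+\sum_gN_g\phi_g(\omega)=0.\tag{6.2}$$

*Proof.* For a perturbation $\mathbf v$ of the flows, let $\delta y_{gl}=\sum_w\sum_{k\le l}v_{wgk}$ and $\epsilon_{gl}=\theta f'_{gl}(x^*_{gl})\,\delta y_{gl}$. The eigenvalue equation is the pair

$$\lambda v_{wgl}=z^*_{wgl}(a_w-\epsilon_{gl}),\qquad q_wa_w=\sum_{g,l}z^*_{wgl}\,\epsilon_{gl}.$$

Sum the first equation over $w$, and put $U_l=\lambda\,\delta y_{gl}$ and $U_0=0$. This gives

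$$(1+\kappa_{gl}\omega)U_l=U_{l-1}+z^*_{gl}a_g .$$

Hence the first equation determines $\mathbf v$ uniquely from $\mathbf a$, and $U_L=N_g\phi_g a_g$. It follows that $\sum_lz^*_{gl}\epsilon_{gl}=N_ga_g-U_L=N_g(1-\phi_g)a_g$. By (4.3), the second equation becomes (6.1). For a solution of the pair, $\mathbf v=0$ if and only if $\mathbf a=0$. ∎

### 6.2. Exact threshold for linear stability

**Theorem 6.1.** Suppose that Assumptions 3.1 and 3.2 hold.

(i) If $L\le2$, every equilibrium is linearly stable. If $L\ge3$, every equilibrium with $P_w\le\sigma_L$ for all $w$ is linearly stable.

(ii) Let $L\ge3$ and $\sigma_L<P<1$. Consider one OD pair and one run, with any given capacity, boarding cost functions and $\theta$. There are a demand and constant costs for which the unique equilibrium has share $P$ and is linearly unstable.

*Proof.* (i) Suppose that some eigenvalue has $\operatorname{Re}\lambda\ge1$. Then $\operatorname{Re}\omega>0$, and by conjugation we may assume $\operatorname{Im}\omega\ge0$. Multiply (6.1) by the complex conjugate of $a_w$ and sum over $w$:

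$$\sum_wq_w|a_w|^2=\sum_gN_g|a_g|^2\,(1-\phi_g).$$

In particular, the $a_g$ are not all zero. With $P=\max_wP_w$, Jensen's inequality gives $\sum_gN_g|a_g|^2\le P\sum_wq_w|a_w|^2$. The average $\bar\phi$ of the $\phi_g$ with weights $N_g|a_g|^2$ is therefore real, and

$$\bar\phi\le-(1-P)/P<0.\tag{6.3}$$

On the other hand, $\bar\phi$ is a convex combination of products of between $1$ and $L$ factors $(1+\kappa\omega)^{-1}$ with $\kappa>0$.

If $L\le2$, these products are all positive when $\omega$ is real, and all have negative imaginary part otherwise. Both cases contradict (6.3).

If $L\ge3$, Appendix A shows that each such product $\Pi$ satisfies

$$\operatorname{Re}(-e^{i\pi/L}\Pi)<c_L\cos(\pi/L).\tag{6.4}$$

Averaging gives $\bar\phi>-c_L$. With (6.3), this forces $P>\sigma_L$.

(ii) Fix $\kappa>0$. Starting from $x_0=0$, choose successively $x_l\in(x_{l-1},\mu)$ with

$$\theta(x_l-x_{l-1})f_l'(x_l)=\kappa .$$

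This is possible because $f_l'$ is continuous and unbounded near $\mu$. Put $z_l=x_l-x_{l-1}$ and $q=x_L/P$. By (4.2), the constants $b_l$ can be chosen to make this the equilibrium. They can be made nonnegative by adding one constant to all alternatives.

With $v=1+\kappa\omega$, equation (6.2) becomes

$$\frac{1-P}{P}\,v^L+\sum_{l=1}^L\frac{z_l}{x_L}\,v^{l-1}=0 .$$

As $\kappa\to\infty$ we have $x_1\to\mu$, so $z_1/x_L\to1$ and the other ratios tend to zero. One root therefore tends to $(P/(1-P))^{1/L}e^{i\pi/L}$. Its real part exceeds one because $P>\sigma_L$. Hence $\lambda=\kappa/(v-1)$ has real part tending to $+\infty$. ∎

Since $\sigma_L$ decreases to $1/2$, Theorems 5.2 and 6.1 give the following.

**Corollary 6.1.** Under Assumptions 3.1 and 3.2, the largest bound on transit shares that guarantees global stability for all $L$ is $1/2$. For fixed $L\ge2$, the largest such bound lies in $[\sigma_{L+1},\sigma_L]$. It equals $\sigma_L$ for the networks described in Condition B.

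**Example.** Take one run with $L=5$, $\mu=729$, $q=728$ and $\theta=1$. For $\gamma>1$, let

$$f_l(x)=-\gamma\ln(1-x/729),\qquad b_l=(5-l)(\gamma-1)\ln3,\qquad e_0=(5\gamma+1)\ln3,$$

with no other costs. The waiting costs fall in equal steps along the queue, and no state exceeds capacity.

The equilibrium is $\mathbf z^*=(486,162,54,18,6)$, with outside flow $2$, and every $\kappa_l$ equals $2\gamma$. With $v=1+2\gamma\omega$, equation (6.2) reads $\sum_{j=0}^5(3/v)^j=0$. Its roots are $v=3e^{i\pi j/3}$ for $j=1,\dots,5$. Three eigenvalues of the dynamic have real part below $-1$, and the other two are

$$-1+\frac{\gamma}{7}\,\big(1\pm3\sqrt3\,i\big).$$

For $\gamma>7$ the equilibrium is unstable. Every trajectory converging to it eventually lies in a three-dimensional local stable manifold, so almost no trajectory converges. At $\gamma=7$ a simple pair of eigenvalues crosses the imaginary axis transversally. Hopf's theorem then gives periodic solutions for parameters arbitrarily close to $7$.

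### 6.3. One half is the generic threshold under heavy congestion

The proof of Theorem 6.1(ii) chooses the waiting costs. The next result shows that, with finely divided queues, their shape is irrelevant.

Consider one OD pair served by runs $r=1,\dots,R$ of total capacity $\bar\mu=\sum_r\mu_r$. Suppose that all links of run $r$ have the same boarding cost $f_r$. We measure congestion on the run by the boarding cost $f_r(x^*_{rL})$ of its last link.

**Theorem 6.2.** In this setting, under Assumptions 3.1 and 3.2, fix the functions $f_r$, the parameter $\theta$ and the demand $q$.

(i) If $q\ge2\bar\mu$, the equilibrium is globally asymptotically stable for every $L$ and all constant costs.

(ii) Let $\bar\mu<q<2\bar\mu$ and $B\ge0$. Let $T_1,\dots,T_R>0$ be linearly independent over the rationals, as almost all vectors are. For every sufficiently large $\tau$ there is an $L_0$ with the following property. If $L\ge L_0$, and the waiting costs within each queue differ by at most $B$, then an equilibrium with $f_r(x^*_{rL})=\tau T_r$ for all $r$ is linearly unstable. For any waiting costs, such an equilibrium is obtained by a suitable choice of the constants $e_r$.

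*Proof.* In (i), the share is below $\bar\mu/q\le1/2$, so Theorem 5.2 applies. Part (ii) is proved in Appendix B. ∎

In (ii) the share tends to $\bar\mu/q$ as $\tau\to\infty$. With nearly full trains, it is thus the moderately oversubscribed service that is unstable, while the heavily oversubscribed service is always stable.

### 6.4. Some remarks on the assumptions

**Flow-dependent costs on other links.** Akamatsu et al. (2023) require strictly increasing costs on access and on-board links. Both stability and instability persist when these costs have small slopes. To see this, add to the cost of each alternative $\varepsilon$ times a fixed continuously differentiable function of $\mathbf z$. As $\varepsilon\to0$, the vector field converges uniformly on $Z$, and in $C^1$ near $\mathbf z^*$.

The Jacobian at $\mathbf z^*$ is nonsingular, because (6.3) is impossible for $\omega=1$. A linearly unstable equilibrium therefore persists for small $\varepsilon$. In particular, the example contradicts Theorem 6.5 of that paper under its own cost assumptions.

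Under Condition A or B, $\mathbf z^*$ is linearly stable by Theorem 6.1. A fixed open ball around it then lies in the basin of the continued equilibrium for all small $\varepsilon$. Suppose that, for a sequence $\varepsilon_n\to0$, some solution never entered this ball. The Arzelà–Ascoli theorem would give a solution of (4.1) that never enters it, contrary to Theorem 5.2. Global stability thus also persists for small $\varepsilon$.

**Correlation among transit paths.** Suppose that the transit paths form a nest with scale $\theta$, while the choice between the nest and the outside option has scale $\nu\theta$, with $0<\nu\le1$. Let $\bar\epsilon_w$ be the mean of $\epsilon_{gl}$ over the transit passengers of $w$. In the proof of Lemma 6.1, $a_w=P_w\bar\epsilon_w$ is then replaced by

$$a_w=\big[1-\nu(1-P_w)\big]\bar\epsilon_w .$$

The linear stability threshold $\sigma_L$ consequently applies to $1-\nu(1-P_w)$ in place of $P_w$. For $\nu\le1/2$, no positive share guarantees stability for all $L$. We make no claim of global stability for this nested model.

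## 7. Concluding remarks

Boarding priority destroys monotonicity, but in a corridor its effect on day-to-day stability is controlled by the transit share. Under logit choice with constant non-boarding costs, the equilibrium is globally stable whenever at least half of each OD pair takes the outside option. No weaker bound works for all queue resolutions.

The results also show that $L$ is more than a numerical setting. With one or two priority groups per queue, every equilibrium is linearly stable, whereas three groups can already produce instability. Stability observed in a coarsely divided queue therefore need not survive refinement.

For fixed $L$ and general corridors, we have located the global threshold only within $[\sigma_{L+1},\sigma_L]$. Transfers, strong in-vehicle crowding and the link-cost dynamic of Akamatsu et al. (2023) are not covered.

## Appendix A. Proof of inequality (6.4)

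Let $\psi_k\in[0,\pi/2)$ be the argument of $1+\kappa_k\omega$. The real part of this number exceeds one, so its modulus exceeds $1/\cos\psi_k$. Put $\psi=\sum_k\psi_k$, adding zero angles if there are fewer than $L$ factors. Concavity of $\ln\cos$ gives

$$\Pi=|\Pi|e^{-i\psi},\qquad|\Pi|<\cos^L(\psi/L).$$

The left-hand side of (6.4) equals $-|\Pi|\cos(\psi-\pi/L)$. If this is nonpositive, there is nothing to prove. Otherwise it is strictly less than

$$G(\psi)=-\cos^L(\psi/L)\cos(\psi-\pi/L),\qquad 0\le\psi\le L\pi/2 .$$

The function $G$ is nonpositive at both endpoints, and

$$G'(\psi)=\cos^{L-1}(\psi/L)\,\sin(\psi+\psi/L-\pi/L).$$

At an interior critical point, $\psi+\psi/L-\pi/L=j\pi$ for an integer $j\ge0$, and $G(\psi)=(-1)^{j+1}\cos^{L+1}(\psi/L)$. The largest of these values occurs at $j=1$, where $\psi=\pi$. It equals $\cos^{L+1}(\pi/L)=c_L\cos(\pi/L)$. ∎

## Appendix B. Proof of Theorem 6.2(ii)

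For large $\tau$, put $X_r=f_r^{-1}(\tau T_r)$. Then $z_0=q-\sum_rX_r$ is positive. By the argument following (4.2), each $e_r$ can be chosen so that $x^*_{rL}=X_r$.

*Step 1: fine queues.* Fix $\tau$. Two flows in the same queue have ratio at most $e^{\theta(B+\tau T_r)}$. Hence $\max_lz^*_{rl}=O(1/L)$, uniformly in the waiting costs. Since $f_r'$ is uniformly continuous on $[0,X_r]$, as $L\to\infty$ we have, uniformly in $l$,

$$\sum_{k\ge l}\kappa_{rk}=\theta\big[\tau T_r-f_r(x^*_{rl})\big]+o(1),\qquad\sum_k\kappa_{rk}^2=o(1).$$

Substitute $\omega=\zeta/(\theta\tau)$. The left-hand side of (6.2) then converges to

$$E_\tau(\zeta)=q-\sum_rX_r+\sum_r\int_0^{X_r}e^{-\zeta\,(T_r-f_r(x)/\tau)}\,\mathrm dx .$$

The convergence is uniform on compact subsets of $\operatorname{Re}\zeta>0$, and uniform in the waiting costs.

*Step 2: heavy congestion.* As $\tau\to\infty$, we have $X_r\to\mu_r$. Since $0\le f_r(x)/\tau\le T_r$ on $[0,X_r]$, dominated convergence gives, locally uniformly,

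$$E_\tau(\zeta)\to E(\zeta)=q-\bar\mu+\sum_r\mu_re^{-\zeta T_r}.$$

*Step 3: a zero of $E$.* We use Bohr's classical translation argument. By Kronecker's theorem, the curve $t\mapsto(e^{-itT_r})_r$ is dense in the torus. Choose real $t_n$ with $e^{-it_nT_r}\to-1$ for every $r$. Then, locally uniformly,

$$E(\zeta+it_n)\to q-\bar\mu-\sum_r\mu_re^{-\zeta T_r}.$$

This limit is nonconstant. It has a positive real zero, because $0<q-\bar\mu<\bar\mu$. By Hurwitz's theorem, $E$ has a zero with positive real part.

*Step 4: instability.* Choose a closed disc $D\subset\{\operatorname{Re}\zeta>0\}$ around this zero, with no zero of $E$ on its boundary. Take $\tau$ large, and then $L$ large. By Steps 1 and 2 and Rouché's theorem, equation (6.2) has a root $\zeta\in D$. The corresponding eigenvalue satisfies

$$\operatorname{Re}\lambda=\theta\tau\operatorname{Re}(1/\zeta)\ge\theta\tau\min_{D}\operatorname{Re}(1/\zeta),$$

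which exceeds one for large $\tau$. ∎
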